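# THE WEAKEST CONDITION ON THE DATA FOR SUPERLINEAR CONVERGENCE OF NEWTON-LIKE METHODS WITH A LIPSCHITZ TERM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider equations $x+G(x)=y$ in a separable real Banach space $X$, where $G$ is only known to be Lipschitz with a constant $q\in(0,1)$ and $y$ is drawn from a Borel probability measure $\mu$. We prove that a method using local information about $G$ can converge R-superlinearly, for every such $G$ and $\mu$-almost every $y$, if and only if $X$ has finite dimension $d$ and $\mu$ vanishes on all sets of Hausdorff dimension less than $d$. When this condition holds, a safeguarded Steffensen method suffices, and it also handles $F(x)+G(x)=y$ under Kantorovich-type hypotheses. When the condition fails, derivatives, memory and randomization do not restore superlinear convergence. The proof also yields a converse of Rademacher's theorem for affine approximation at most scales.

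**MSC 2020.** 65J15, 65H10, 65Y20, 28A78, 26B05.

**Keywords.** Banach space, Newton-like method, nondifferentiable term, superlinear convergence, Hausdorff dimension, optimal transport.

## 1. INTRODUCTION

This paper is about the speed at which one can approximate a solution $x^*$ of

$$F(x)+G(x)=y. \tag{1}$$

Here $F$ and $G$ act in a separable real Banach space $X\ne\{0\}$, $F$ is Fréchet-differentiable, and $G$ is only Lipschitz continuous.

The Newton-like method

$$x_{n+1}=x_n-A(x_n)^{-1}[F(x_n)+G(x_n)-y]\quad(n\ge0) \tag{2}$$

was analysed by Zabrejko and Nguen [20], by Chen and Yamamoto [6], and under weaker hypotheses by Argyros [3]. The Lipschitz constant of $G$ makes the error bounds of these papers linear in general. Superlinear results require more of the operator, typically semismoothness [15]–[17]. For general Lipschitz operators the worst-case rate of every method is linear [10], [18]. Those lower bounds, however, concern one prescribed right-hand side. We ask for the weakest condition on the distribution of $y$ under which the Lipschitz condition alone permits superlinear convergence.

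Write $U(x,r)$ and $\overline U(x,r)$ for open and closed balls. Multiply (1) by $A(x_0)^{-1}$, keep the same letters, and put $H=F+G$. For the convergence result we assume that, for $0\le r\le R$,

$$\|H(x)-H(x')-(x-x')\|\le\omega(r)\|x-x'\|\qquad\big(x,x'\in\overline U(x_0,r)\big), \tag{3}$$

where $\omega$ is nondecreasing and $\omega(R)\le q<1$, and that

$$\|H(x_0)-y\|+\int_0^R\omega(r)\,dr<R. \tag{4}$$

Conditions (4)–(6) of [3], centered at $x_0$, give (3) with $\omega=a+b+w_0+w-w_1+w_2$ in the notation of that paper. If $F=I$ and $G$ is $q$-Lipschitz on $X$, the ball can be replaced by $X$ and (4) is not needed.

When $\dim X=d<\infty$, fix a basis $e_1,\dots,e_d$ of unit vectors and consider the Steffensen method

$$\begin{gathered}\rho_n=\|H(x_n)-y\|,\qquad A_ne_i=\frac{H(x_n+\rho_ne_i)-H(x_n)}{\rho_n},\\ x_{n+1}\in\big\{x_n-A_n^{-1}[H(x_n)-y],\ \ x_n-[H(x_n)-y]\big\}.\end{gathered} \tag{5}$$

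The candidate with the smaller residual is chosen. The first candidate is discarded if it is undefined or if it requires a point outside $\overline U(x_0,R)$. If $\rho_n=0$, the iteration stays at $x_n$. A step costs at most $d+2$ evaluations.

Our negative result applies to all *local methods* for $x+G(x)=y$. Such a method produces points $z_0,z_1,\dots$ subject to two requirements.

- The point $z_k$ is a measurable function of $G$, of $y$, and possibly of an independent random seed.
- The point $z_k$ is unchanged if $G$ is replaced by an operator that agrees with $G$ on some neighborhood of $\{z_0,\dots,z_{k-1}\}$.

Thus values, derivatives of any order, generalized Jacobians and unlimited memory are allowed. We call the method *superlinear* for $(G,y)$ if

$$\Big(\min_{i\le k}\|z_i-x^*\|\Big)^{1/k}\to0 . \tag{6}$$

Every Q- or R-superlinear iteration with boundedly many evaluations per step satisfies (6), once its iterates and evaluation points are listed in one sequence.

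Call a set *thin* if it is contained in a countable union of

- sets of Hausdorff dimension less than $d$, when $\dim X=d<\infty$;
- compact sets, when $\dim X=\infty$.

We prove the following.

(a) In finite dimension and under (3), method (5) is superlinear for every $y$ that satisfies (4) and lies outside a thin set depending on $H$ (Theorem 2).

(b) For every thin set $E$ and every $q\in(0,1)$ there is a random $q$-Lipschitz operator $G$ such that, for each $y\in E$, each local method almost surely fails to be superlinear (Theorem 8).

(c) Consequently, superlinear convergence for all $q$-Lipschitz $G$ and $\mu$-almost all $y$ is possible exactly when $X$ is finite-dimensional and $\mu$ vanishes on all sets of lower Hausdorff dimension (Theorem 9).

The main work is (b) in finite dimension. It combines a convex potential from optimal transport with a random construction over all scales.

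## 2. SEMILOCAL CONVERGENCE ANALYSIS FOR METHOD (5)

In this section $X=\mathbb R^d$. For a Lipschitz map $H$ put

$$\beta_H(x,r)=\min_{J\in L(X,X)}\ \sup_{\|h\|\le r}\frac{\|H(x+h)-H(x)-Jh\|}{r}.$$

We say that $H$ is *regular* at $x$ if, for every $\varepsilon>0$,

$$\#\{1\le j\le N:\ \beta_H(x,2^{-j})>\varepsilon\}=o(N). \tag{7}$$

This is weaker than differentiability, and it does not depend on the norm.

We use Dorronsoro's theorem [8], in the form given in [14, Theorem 1.1]. For a dyadic cube $Q$ of side $l(Q)$, let $\gamma(Q)\,l(Q)$ be the least root-mean-square error on $3Q$ of an affine approximation to a Lipschitz map $H$. Then $\sum_{Q\subseteq Q_0}\gamma(Q)^2|Q|\le C|Q_0|$ for every dyadic cube $Q_0$, where $C$ depends only on $d$ and $\operatorname{Lip}H$.

**Lemma 1.** *The points at which a Lipschitz map $H:\mathbb R^d\to\mathbb R^d$ is not regular form a thin set.*

*Proof.* Use the Euclidean norm and fix $\varepsilon>0$. Call $Q$ *bad* if no affine map approximates $H$ uniformly on $3Q$ to within $\varepsilon l(Q)$. The error of the best mean-square approximation has Lipschitz constant at most $C$. Hence $\gamma(Q)\ge c(\varepsilon)>0$ for bad cubes, and there is an integer $m$ such that

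$$\sum_{Q\subseteq Q_0,\ Q\text{ bad}}|Q|\le\tfrac m2|Q_0|\qquad\text{for all dyadic }Q_0. \tag{8}$$

By (8), the points lying in at least $m$ bad subcubes of $Q_0$ occupy at most half of $Q_0$.

Now work inside a dyadic unit cube. Apply the last observation successively to the bad cubes that are contained in exactly $m,2m,\dots$ bad cubes. It follows that the points lying in at least $im$ bad cubes have measure at most $2^{-i}$.

Thus, for $0<\tau<1$, at most $2\cdot2^{N(d-\tau/m)}$ cubes of side $2^{-N}$ are contained in $\tau N$ or more bad cubes. The points belonging to such cubes for infinitely many $N$ form a set of dimension at most $d-\tau/m$.

Take the union of these sets over rational $\varepsilon,\tau$ and over all unit cubes. This union is thin. If $x\in Q$ and $Q$ is not bad, then $\beta_H(x,l(Q))\le2\varepsilon$. So (7) holds outside the union. □

**Theorem 2.** *Let $\dim X<\infty$ and assume* (3). *For every $y$ satisfying* (4), *the equation $H(x)=y$ has a unique solution $x^*$ in $\overline U(x_0,R)$. The iterates* (5) *stay in this ball, and*

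$$\|x_n-x^*\|\le\frac{\rho_n}{1-q}\le\frac{q^n\rho_0}{1-q}.$$

*If $H$ is regular at $x^*$, then $\|x_n-x^*\|^{1/n}\to0$. This is the case for all such $y$ outside a thin set.*

*Proof.* Let $T(x)=x-H(x)+y$. Subdividing the segment $[x_0,x]$ in (3) gives $\|T(x)-T(x_0)\|\le\int_0^R\omega$. By (4), $T$ is a $q$-contraction of $\overline U(x_0,R)$ into $U(x_0,R)$. This gives the solution $x^*$, which is an interior point. It also gives $\rho_{n+1}\le q\rho_n$ and the stated error bound.

Suppose that $H$ is regular at $x^*$ and that all $\rho_n>0$. Let $j_n$ be the largest integer with $2^{-j_n}\ge2\rho_n/(1-q)$. For large $n$, let $J$ attain $\beta_n=\beta_H(x^*,2^{-j_n})$. Then

$$\|J-I\|\le q+\beta_n,\qquad\|A_n-J\|\le C\beta_n .$$

If $\beta_n$ is small, then $\|A_n^{-1}\|\le2/(1-q)$. The first candidate in (5) then differs from $x^*$ by

$$A_n^{-1}\big\{(A_n-J)(x_n-x^*)-[H(x_n)-y-J(x_n-x^*)]\big\},$$

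which has norm at most $C\beta_n\rho_n$. Hence $\rho_{n+1}\le C\beta_n\rho_n$. After enlarging $C$, this holds for all large $n$, whether or not $\beta_n$ is small.

Fix $\varepsilon<1/C$. Since $\rho_{n+1}\le q\rho_n$, each integer occurs boundedly often among the $j_n$. By (7), only $o(j_n)$ of the first $n$ steps have $\beta_i>\varepsilon$. All but finitely many of the other steps reduce the residual by the factor $C\varepsilon$. Therefore

$$n\le o(j_n)+\frac{j_n}{\log_2(1/(C\varepsilon))}.$$

As $\varepsilon$ is arbitrary, $n/j_n\to0$, that is, $\rho_n^{1/n}\to0$.

For the last claim, extend $H$ to a Lipschitz map on $\mathbb R^d$ and apply Lemma 1. Lipschitz images of thin sets are thin. □

## 3. CONVERGENCE ANALYSIS FOR ARBITRARY LOCAL METHODS

Fix $q\in(0,1)$. We construct the inverse $\Phi=(I+G)^{-1}$ rather than $G$, so that $x^*=\Phi(y)$.

In finite dimension we use a Euclidean norm $|\cdot|$ from now on, which does not affect (6). Choose $c_0\in(0,1/2]$ so small that $\operatorname{Lip}(\Phi-I)\le c_0$ makes $G=\Phi^{-1}-I$ a $q$-Lipschitz operator in the original norm. We call such maps $\Phi$ *admissible*.

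The first lemma adapts a standard device from oracle lower bounds, which is to hide information in a chain of nested sets (cf. [12]).

**Lemma 3.** *Let $\Phi$ be a random admissible map, $y\in X$ and $0<t<1$. Let $(\mathcal G_n)$ be a filtration, and let $X=V_0\supseteq V_1\supseteq\cdots$ be random closed sets. Suppose that some indices $n$ are called active, and that:*

(a) *$V_n$ and the event that $n$ is active are $\mathcal G_n$-measurable, and $\Phi$ agrees outside $V_n$ with a $\mathcal G_n$-measurable admissible map $\Phi_n$;*

(b) *if $n$ is active, then $U(y,t^{n+1})\subseteq V_n$;*

(c) *if $n$ is active, then $\mathbb P(z\in\Phi(V_{n+1})\mid\mathcal G_n)\le1/2$ for every $\mathcal G_n$-measurable point $z$.*

*Then, almost surely on the event that the active indices have positive upper density, a given local method is not superlinear for $(\Phi^{-1}-I,\,y)$.*

*Proof.* By conditioning on the seed, we may assume that the method is deterministic. Put

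$$T_n=\inf\{k:z_k\in\Phi(V_n)\}\le\infty .$$

The set $\Phi(V_n)=\Phi_n(V_n)$ is closed, and $\Phi^{-1}=\Phi_n^{-1}$ outside it. So the method produces the same points for $\Phi$ and for $\Phi_n$ up to and including the index $T_n$. Hence $T_n$ is $\mathcal G_n$-measurable, and so is $z_{T_n}$ when $T_n<\infty$.

Let $Y_n=1$ if $T_{n+1}>T_n$ or $T_n=\infty$, and let $Y_n=0$ otherwise. Then $Y_n$ is $\mathcal G_{n+1}$-measurable. By (c), $\mathbb E(Y_n\mid\mathcal G_n)\ge1/2$ when $n$ is active. The strong law for bounded martingale differences gives, almost surely,

$$T_n\ge\sum_{i<n}Y_i\ge\tfrac12\#\{i<n:i\text{ active}\}-o(n).$$

On the event in the statement, there are therefore $\gamma>0$ and infinitely many active $n$ with $T_n>\gamma n$. For these $n$ and all $i\le\gamma n$, condition (b) gives $\|\Phi^{-1}(z_i)-y\|\ge t^{n+1}$, and hence $\|z_i-x^*\|\ge t^{n+1}/2$. The upper limit in (6) is thus at least $t^{1/\gamma}>0$. □

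Let $0<c<c_0$. A random map $f:X\to X$ with $\sup\|f\|\le1$ and $\operatorname{Lip}f\le1$ is called a *$c$-obstacle* for a set $E$ if the following holds. For each $y\in E$ there is an event $\Omega_y$, with $\mathbb P(\Omega_y)\ge1/2$, such that for every fixed $\Psi$ with $\operatorname{Lip}(\Psi-I)\le c_0-c$, every local method fails to be superlinear for $\Phi=\Psi+cf$ and $y$, almost surely on $\Omega_y$.

**Lemma 4.** *If $\dim X=\infty$, every nonempty compact set $E$ has a $c$-obstacle.*

*Proof.* Put $t=c/20$, and cover $E$ by $m_n$ balls of radius $t^{n+1}$. By Riesz's lemma there are $2m_n$ unit vectors at mutual distances at least $1/2$. Let $\xi_n$ be uniformly distributed among them, independently for $n\ge0$. Set

$$f(x)=\sum_{n\ge0}\big(t^n-\max\{\operatorname{dist}(x,E),t^{n+1}\}\big)_+\,\xi_n .$$

This is a curve of speed at most one composed with $\operatorname{dist}(\cdot,E)$. So $\operatorname{Lip}f\le1$ and $\|f\|\le1$.

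Let $\mathcal G_n$ be generated by $\xi_0,\dots,\xi_{n-1}$, and let $V_n=\{x:\operatorname{dist}(x,E)\le t^n\}$ for $n\ge1$. Call every index active. Conditions (a) and (b) of Lemma 3 are then immediate.

The set $V_{n+1}$ is covered by $m_n$ closed balls of radius $2t^{n+1}$. On it, $f$ differs from $\sum_{i\le n}(1-t)t^i\xi_i$ by at most $t^{n+1}$. So $z\in\Phi(V_{n+1})$ forces $c(1-t)t^n\xi_n$ into one of $m_n$ closed balls of radius $4t^{n+1}$ determined by $\mathcal G_n$. Since $c(1-t)/2>8t$, each of these balls accounts for at most one value of $\xi_n$. This proves (c). □

In Lemmas 5–7 we take $X=\mathbb R^d$. Put $r_j=2^{-j}$ for $j\in\mathbb Z$. Fix a smooth, radial, radially nonincreasing probability density $\chi$ that is positive exactly on the open unit ball, and put $\chi_r=r^{-d}\chi(\cdot/r)$.

Let $\phi$ be a convex, nonaffine, $1$-Lipschitz function, and let $1<\lambda\le6/5$. Put $\phi_i=\chi_{r_i}*\phi$ and $Z_i=D^2\phi_i\succeq0$, and define

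$$W_j=\sum_{i\le j}Z_i,\qquad M_j=\sum_{i\le j}\lambda^{j-i}\operatorname{tr}Z_i,\qquad[v]_{j,x}=\Big(\frac{v^TW_j(x)v}{M_j(x)}\Big)^{1/2}\le|v|. \tag{9}$$

We often omit $x$. The seminorm $[v]_j$ will bound how much our construction may vary in the direction $v$ at scale $r_j$.

Integration by parts gives

$$r\,\Delta(\chi_r*\phi)(x)=\int|\nabla\chi(z)|\ \frac z{|z|}\cdot\nabla\phi(x+rz)\,dz . \tag{10}$$

The right side is bounded, so $\operatorname{tr}Z_i\le C2^i$. The series in (9) converge together with their derivatives, and $M_j>0$ because $\phi$ is not affine.

By convexity, the right side of (10) is nondecreasing in $r$. So $\operatorname{tr}Z_{j+1}\le2\operatorname{tr}Z_j$, and therefore

$$\lambda M_j\le M_{j+1}\le3.2\,M_j,\qquad\frac{[v]_j}{r_j}\le0.9\,\frac{[v]_{j+1}}{r_{j+1}} . \tag{11}$$

In (12)–(15) the constants depend only on $d$ and $\chi$. For $m\le2$ we have $|D^m\chi_{r_i}|\le Cr_i^{-m}\chi_{r_{i-1}}$. Hence $\pm\partial_eZ_i\preceq Cr_i^{-1}Z_{i-1}$ for unit vectors $e$. Summing over $i$ and integrating along a segment, we get

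$$M_j(x')\le e^{C|x-x'|/r_j}M_j(x),\qquad W_j(x')\preceq e^{C|x-x'|/r_j}W_j(x). \tag{12}$$

Next apply the Cauchy–Schwarz inequality to the positive semidefinite measure $D^2\phi$:

$$\chi_{r_i}*|D^2\phi\,v|\le(v^TZ_iv\,\operatorname{tr}Z_i)^{1/2}\le M_j[v]_j\qquad(i\le j).$$

It follows that

$$|\partial_vD^m\phi_i|\le Cr_i^{1-m}M_j[v]_j\qquad(m=1,2,3;\ i\le j+1), \tag{13}$$

$$|\partial_vM_j|+r_j|\partial_v\nabla M_j|\le CM_j[v]_j/r_j . \tag{14}$$

Finally, for $r_{j+1}\le r\le r_j$, the $r$-derivative of $\partial_v(\chi_r*\phi)$ is bounded by $\chi_r*|D^2\phi\,v|\le C\chi_{r_{j-1}}*|D^2\phi\,v|$. So $b_j=\nabla\phi_{j+1}-\nabla\phi_j$ satisfies

$$|v\cdot b_j|\le Cr_jM_j[v]_j . \tag{15}$$

We now choose $\phi$. As in the transport proof of the isoperimetric inequality [19], a change of volume forces a large Laplacian.

**Lemma 5.** *If $E\neq\emptyset$ and $\dim_HE<d$, then $\phi$ and $\lambda$ can be chosen so that, for every $y\in E$, $M_N(y)\ge\lambda^{3N}$ for infinitely many positive integers $N$.*

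*Proof.* Let $\dim_HE<d-\delta$ with $\delta>0$. For each $l\ge1$, cover $E$ by balls of dyadic radii $r\le2^{-l}$ with $\sum r^{d-\delta}\le2^{-l}$. Let $P_N$ consist of the centers of all these balls of radius $r_N$. Then $\#P_N\le2^{N(d-\delta)}$, and each $y\in E$ is within $r_N$ of $P_N$ for infinitely many $N$.

Suppose $P_N\ne\emptyset$. By the Brenier–McCann theorem [5], [19], the gradient of some convex function $\psi$ carries the uniform probability on the unit ball to the uniform probability on $P_N$. The function

$$\phi^N(x)=\sup_{|z|<1}\,[x\cdot z-\psi(z)]$$

is convex and $1$-Lipschitz. Moreover, $\nabla\psi(z)=p$ implies $z\in\partial\phi^N(p)$. So for $p\in P_N$ the set $\partial\phi^N(p)$ fills at least the fraction $1/\#P_N$ of the unit ball. It therefore contains points $u,u'$ with $|u-u'|\ge(\#P_N)^{-1/d}$.

Normalize $\phi^N(0)=0$, and put $\phi^N=0$ if $P_N$ is empty. Set $\phi=\sum_{N\ge1}\phi^N/(2N^2)$.

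Monotonicity gives $z\cdot\nabla\phi^N(p+rz)\ge\max\{z\cdot u,z\cdot u'\}$. Inserting this in (10), we obtain

$$M_N(p)\ge\operatorname{tr}Z_N(p)\ge\frac{|u-u'|}{CN^2r_N}\ge\frac{2^{\delta N/d}}{CN^2}.$$

Choose $\lambda$ with $\lambda^3<2^{\delta/d}$ and apply (12). □

We shall perturb a map at infinitely many scales without increasing its Lipschitz constant. The next lemma makes room for this. It provides maps close to the identity that contract, in suitable metrics, in the directions measured by $[v]_j$.

**Lemma 6.** *For every $\varepsilon>0$ there are $\kappa>0$, smooth maps $S_j:\mathbb R^d\to\mathbb R^d$ and quadratic forms $g_j(x,\cdot)$, $j\ge0$, with the following properties. For all $x,v$, writing $x'=S_j(x)$ and $v'=S_j'(x)v$,*

$$\tfrac12|v|^2\le g_j(x,v)\le|v|^2,\qquad g_j(x',v')\le g_{j+1}(x,v)-\kappa[v]_{j,x}^2, \tag{16}$$

$$|x'-x|\le\varepsilon r_j,\qquad|v'-v|+r_j\|\partial_vS_j'(x)\|\le\varepsilon[v]_{j,x},\qquad[v']_{j,x'}\le(1+\varepsilon)[v]_{j,x}. \tag{17}$$

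*Proof.* Put $\eta=\lambda-1$. For an integer $L\ge1$ define

$$u_j=\frac{b_j}{M_{j+1-L}},\qquad B_j=\frac{Z_j+\frac\eta2W_{j-1}}{M_{j-L}} .$$

Since $M_{j+1-L}\ge\lambda M_{j-L}$, we have

$$B_j+\frac{Z_{j+1}-Z_j}{M_{j+1-L}}-B_{j+1}\succeq\frac{\frac\eta2Z_j+\frac{\eta^2}2W_{j-1}}{M_{j+1-L}}\succeq\frac{\eta^2}2\,\frac{W_j}{M_{j+1-L}} .$$

On the other hand,

$$v^Tu_j'v=\frac{v^T(Z_{j+1}-Z_j)v-(v\cdot b_j)\,\partial_v\log M_{j+1-L}}{M_{j+1-L}} .$$

By (11), (14) and (15),

$$|v\cdot b_j|\,|\partial_v\log M_{j+1-L}|\le C(0.9)^{L-1}M_j[v]_j^2=C(0.9)^{L-1}v^TW_jv .$$

Fix $L$ so that $C(0.9)^{L-1}\le\eta^2/4$. Since $M_{j+1-L}\le M_j$, we obtain

$$v^T(B_j+u_j'-B_{j+1})v\ge\tfrac{\eta^2}4[v]_j^2 . \tag{18}$$

In the rest of this proof, constants may depend on $\eta$ and $L$. By (11), (13)–(15) and the product rule,

$$|u_j|\le Cr_j,\qquad|u_j'v|+r_j\|\partial_vu_j'\|\le C[v]_j,\qquad0\le v^TB_jv\le C[v]_j^2 .$$

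The argument for (12) also gives $\pm\partial_eB_j\preceq Cr_j^{-1}B_j$ for unit vectors $e$.

For small $t>0$ set

$$S_j=I-tu_j,\qquad g_j(x,v)=|v|^2-2t\,v^TB_j(x)v .$$

The bounds just listed, together with (12), give (17) and the first part of (16). They also give

$$|v'|^2\le|v|^2-2t\,v^Tu_j'v+Ct^2[v]_j^2,\qquad v'^TB_j(x')v'\ge v^TB_j(x)v-Ct[v]_j^2 .$$

Combining these with (18) yields

$$g_j(x',v')\le g_{j+1}(x,v)-\big(\tfrac12t\eta^2-Ct^2\big)[v]_j^2 .$$

For small $t$ we can therefore take $\kappa=t\eta^2/4$. □

**Lemma 7.** *Every nonempty set $E\subset\mathbb R^d$ with $\dim_HE<d$ has a $c$-obstacle.*

*Proof.* Take $\phi$ and $\lambda$ from Lemma 5. Say that a Lipschitz function $a$ is *$(j,K)$-Lipschitz* if

$$|\partial_va(x)|\le K[v]_{j,x}/r_j\qquad\text{for almost all }x\text{ and all }v.$$

This property is preserved by maxima and minima. By (11), it implies the $(j+1,0.9K)$-Lipschitz property.

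*Step 1. The construction.* We group the scales into blocks of length $\ell$. For $n\ge0$ and $j=n\ell$, put

$$s_n=\min\Big\{1,\ \Big(\frac{2M_{j+\ell}}{\lambda^{2\ell}M_j}-1\Big)_+\Big\}.$$

By (11) and (14), $s_n$ is $(j+\ell,K)$-Lipschitz, with $K\ge1$ independent of $\ell$.

The parameters are chosen in the following order.

1. Put $\theta=1/(400K)$, and apply Lemma 6 with $\varepsilon=\theta/2$.
2. Choose a small $\sigma\in(0,1/4]$, as specified in Step 2.
3. Choose a large $\ell$, as specified in Step 5. In particular, we require $40(0.9)^\ell\le1$ and $2^{-\ell}\le\theta$.

Let $\tau_0,\tau_1,\dots$ be uniform on $(0,1)$. For each finite binary word $\alpha$, including the empty word, let $\xi_\alpha$ be uniform in the unit ball. All these variables are independent. Put $\zeta(t)=\min\{1,(4t-1)_+\}$.

Start with $f_0=0$. Let $j=n\ell$, and suppose that $f_j$ and $p_0,\dots,p_{n-1}$ have been defined. The *label* $\alpha_n(x)$ is the word of length $n$ whose $i$-th letter, $0\le i<n$, is $1$ if $p_i(x)>\tau_i$ and $0$ otherwise. Define

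$$a_n=\min\Big\{1,\ (2-4\|f_j'\|)_+,\ \min_{i<n}10^{\,n-i}|p_i-\tau_i|\Big\},\qquad p_n=\min\{s_n,(4a_n-3)_+\}, \tag{19}$$

$$\tilde h_j(x)=\sigma r_j\,\zeta(a_n(x))\,\xi_{\alpha_n(x)},\qquad h_j=\chi_{\theta r_j}*\tilde h_j .$$

Put $h_i=0$ when $\ell$ does not divide $i$. For all $i\ge0$ let

$$f_{i+1}=f_i\circ S_i+h_i . \tag{20}$$

The objects $f_{n\ell},\alpha_n,a_n,p_n$ depend only on $\tau_0,\dots,\tau_{n-1}$ and on the $\xi_\alpha$ with $\alpha$ shorter than $n$.

*Step 2. Lipschitz bounds.* Put $\nu=1/(600d)$. We claim that, for all $i,x,v$,

$$|f_i'(x)v|^2\le g_i(x,v),\qquad\|\partial_vf_i'(x)\|\le[v]_{i,x}/r_i,\qquad\mathbb E|f_i'(x)v|^2\le\nu g_i(x,v). \tag{21}$$

The first two bounds hold for all values of the $\xi_\alpha$ in the unit ball. We also claim that $a_n$ is $(n\ell,10K)$-Lipschitz and that $p_n$ is $((n+1)\ell,K)$-Lipschitz. We prove these claims together by induction.

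Let $j=n\ell$. The function $(2-4\|f_j'\|)_+$ is $(j,4)$-Lipschitz. The function $10^{n-i}|p_i-\tau_i|$ is $(j,10K)$-Lipschitz, because $10^{n-i}(0.9)^{(n-i-1)\ell}\le10$. This proves the claim for $a_n$. The claim for $p_n$ follows from $40(0.9)^\ell\le1$. In particular,

$$|a_n(x)-a_n(\bar x)|\le\tfrac1{10}\qquad\text{if }|x-\bar x|\le4\theta r_j . \tag{22}$$

The label is locally constant where $a_n>0$. Hence $\tilde h_j$ is Lipschitz, and $|\partial_v\tilde h_j|\le40K\sigma[v]_j$ almost everywhere. By (12),

$$|h_j|\le\sigma r_j,\qquad|h_j'v|+r_j\|\partial_vh_j'\|\le C_1\sigma[v]_j, \tag{23}$$

with $C_1$ independent of $\sigma$ and $\ell$. Fix $\sigma$ so that $C_1\sigma\le1/100$ and $C_1^2\sigma^2\le\nu\kappa$. We now pass from $i$ to $i+1$ in each part of (21).

Where $h_i'(x)=0$, the first bound follows from (16). If $h_i'(x)\ne0$, then $i=n\ell$ for some $n$, and $a_n(x)>0$ by (22). So $\|f_i'(x)\|<1/2$. Then (17), (21) and (23) give

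$$\|f_{i+1}'(x)\|\le(\tfrac12+\varepsilon)(1+\varepsilon)+C_1\sigma<1/\sqrt2,$$

which implies the first bound.

For the second bound, the chain rule, (17), (23) and (11) give

$$\|\partial_vf_{i+1}'\|\le\big((1+\varepsilon)^2+\varepsilon+C_1\sigma\big)\frac{[v]_i}{r_i}\le\frac{[v]_{i+1}}{r_{i+1}} .$$

For the third bound, observe that $h_i$ has mean zero conditionally on the variables that determine $f_i$. The cross term therefore vanishes, and by (16) and (23),

$$\mathbb E|f_{i+1}'v|^2\le\nu\big(g_{i+1}(x,v)-\kappa[v]_i^2\big)+C_1^2\sigma^2[v]_i^2\le\nu g_{i+1}(x,v).$$

This completes the induction.

Since $|f_{i+1}-f_i|\le(\varepsilon+\sigma)r_i$, the maps $f_i$ converge uniformly to a $1$-Lipschitz map $f$, and $|f-f_i|\le r_i$. In particular $|f|\le1$. We show that $f$ is a $c$-obstacle. Fix $y\in E$ and $\Psi$, and put $\Phi=\Psi+cf$.

*Step 3. Active indices.* Call $n$ *active* if $p_n(y)=1$. This means that $s_n(y)=a_n(y)=1$.

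Suppose that exactly $m'$ of the indices $n<m$ satisfy $s_n(y)=1$. By (11),

$$M_{m\ell}(y)\le M_0(y)\,4^{\ell m'}\lambda^{2\ell m}.$$

By Lemma 5, $M_{m\ell}(y)\ge\lambda^{3\ell(m-1)}$ for infinitely many $m$. So the nonrandom set $\{n:s_n(y)=1\}$ has upper density at least $\log\lambda/\log4$.

The variables $p_i(y)$ and $\tau_i$ are independent. Also, (21) gives $\mathbb E\|f_{n\ell}'(y)\|^2\le d\nu$. Hence

$$\mathbb P(a_n(y)<1)\le16d\nu+\sum_{i<n}2\cdot10^{\,i-n}<\tfrac14 .$$

By Markov's inequality, for each $m$ the following event has probability at least $1/2$: at least half of the indices $n<m$ with $s_n(y)=1$ are active. Take a sequence of values of $m$ that realizes the upper density. With probability at least $1/2$, infinitely many of the corresponding events occur.

Let $\Omega_y$ be the event that the active indices have positive upper density. It does not depend on $\Psi$, and $\mathbb P(\Omega_y)\ge1/2$.

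*Step 4. Conditions* (a) *and* (b) *of Lemma 3.* Write $\alpha=\alpha_n(y)$. Let $V_n$ be the set of points $x$ such that, for every $i<n$,

- $p_i(x)\ge\tau_i$ if the $i$-th letter of $\alpha$ is $1$;
- $p_i(x)\le\tau_i$ if that letter is $0$.

These sets are closed and decreasing. Every point with label $\alpha$ lies in $V_n$, and every point of $V_n$ with $a_n>0$ has label $\alpha$.

If $n$ is active, then by (22) the label is constant on $U(y,\theta r_{n\ell})$. This gives (b) with $t=2^{-\ell}$.

Let $\mathcal G_n$ be generated by all the $\tau_i$, by $\alpha$, and by the vectors $\xi_{\alpha'}$ for which $\alpha'$ does not begin with $\alpha$. This is a filtration, and it determines $V_n$ and whether $n$ is active. Since $\alpha$ is determined by the $\tau_i$ and by vectors indexed by shorter words, $\xi_\alpha$ is uniform in the unit ball conditionally on $\mathcal G_n$.

Repeat the construction with $\xi_{\alpha'}=0$ for all $\alpha'$ beginning with $\alpha$. The resulting map is $\mathcal G_n$-measurable. For (a), it suffices to show that it agrees with $f$ on $O=\mathbb R^d\setminus V_n$.

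Let $O(r)$ be the open $r$-neighborhood of $O$. We prove by induction on $m\ge n$, with $j=m\ell$, that both constructions give the same $f_j,p_0,\dots,p_{m-1}$ on $O(3\theta r_j)$. For $m=n$ these functions agree everywhere.

Assume the statement for $m$. Then $a_m$, $p_m$ and $\alpha_m$ also agree on $O(3\theta r_j)$. Suppose that $x\in O(3\theta r_j)$ has a label beginning with $\alpha$. Join $x$ to $O$ by a segment shorter than $3\theta r_j$. On this segment some function $p_i-\tau_i$ with $i<n$ has a zero, and $a_m$ vanishes there. By (22), $a_m(x)\le1/10$, so $\zeta(a_m(x))=0$.

Thus the two maps $\tilde h_j$ agree on $O(3\theta r_j)$, and the two maps $h_j$ agree on $O(2\theta r_j)$. Now

$$f_{j+\ell}=(f_j\circ S_j+h_j)\circ S_{j+1}\circ\cdots\circ S_{j+\ell-1}. \tag{24}$$

The maps $S_i$ in (24) move a point by at most $2\varepsilon r_j=\theta r_j$ in total. So the two maps $f_{j+\ell}$ agree on $O(\theta r_j)\supseteq O(3\theta r_{j+\ell})$. This completes the induction, and letting $m\to\infty$ proves (a).

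*Step 5. Condition* (c) *of Lemma 3.* Let $n$ be active, put $j=n\ell$ and $\xi=\xi_\alpha$, and let $z$ be $\mathcal G_n$-measurable. The constants in this step do not depend on $\ell$.

The map

$$\Theta=\Psi+c\,f_j\circ S_j\circ\cdots\circ S_{j+\ell-1}$$

is $\mathcal G_n$-measurable. By (16) and (21), it is admissible. Put

$$\bar x=\Theta^{-1}(z),\qquad x_\xi=\Theta^{-1}(z-c\sigma r_j\xi).$$

Given $\mathcal G_n$, the point $x_\xi$ lies in $U(\bar x,r_j)$ and has a density bounded by $C(c\sigma r_j)^{-d}$.

Suppose that $z=\Phi(x)$ for some $x\in V_{n+1}$. Since $p_n(y)=1>\tau_n$, we have $p_n(x)\ge\tau_n>0$. Therefore

$$a_n(x)>\tfrac34,\qquad M_{j+\ell}(x)>\tfrac12\lambda^{2\ell}M_j(x).$$

By (22), on $U(x,4\theta r_j)$ we have $a_n\ge1/2$, and the label there is $\alpha$. So $h_j=\sigma r_j\xi$ on $U(x,3\theta r_j)$. By (24) and the bound $|f-f_{j+\ell}|\le r_{j+\ell}$,

$$|z-\Theta(x)-c\sigma r_j\xi|\le c\,r_{j+\ell}.$$

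Hence $|x-x_\xi|\le r_{j+\ell}$ and $|x-\bar x|\le2r_j$. By (12),

$$M_{j+\ell}(x_\xi)\ge C^{-1}\lambda^{2\ell}M_j(\bar x). \tag{25}$$

It remains to show that (25) is unlikely. For $i>j$,

$$\int_{U(\bar x,r_j)}\operatorname{tr}Z_i\le\Delta\phi\big(\overline U(\bar x,2r_j)\big)\le Cr_j^d\operatorname{tr}Z_{j-2}(\bar x)\le Cr_j^dM_j(\bar x).$$

We also have

$$M_{j+\ell}=\lambda^\ell M_j+\sum_{j<i\le j+\ell}\lambda^{j+\ell-i}\operatorname{tr}Z_i .$$

So the integral of $M_{j+\ell}$ over $U(\bar x,r_j)$ is at most $C\ell\lambda^\ell r_j^dM_j(\bar x)$. By Markov's inequality, the conditional probability of (25) is at most

$$C(c\sigma)^{-d}\,\ell\,\lambda^{-\ell}.$$

Choose $\ell$ so that this is at most $1/2$. The choice does not depend on $y$, $n$ or $\Psi$. Lemma 3 now shows that $f$ is a $c$-obstacle. □

We can now prove the converse of Theorem 2.

**Theorem 8.** *Let $X\neq\{0\}$ be a separable real Banach space, let $E\subset X$ be thin, and let $0<q<1$. There is a random $q$-Lipschitz operator $G:X\to X$ such that, for every local method and every $y\in E$, almost surely*

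$$\limsup_{k\to\infty}\Big(\min_{i\le k}\|z_i-x^*\|\Big)^{1/k}>0,$$

*where $x^*$ is the solution of $x+G(x)=y$.*

*Proof.* Cover $E$ by sets $E_1,E_2,\dots$ to which Lemma 4 or Lemma 7 applies, listing each set infinitely often. Put $c_l=2^{-l}c_0$, and take independent $c_l$-obstacles $f^{(l)}$ for $E_l$. The map

$$\Phi=I+\sum_{l\ge1}c_lf^{(l)}$$

is admissible. Let $G=\Phi^{-1}-I$.

Fix $y\in E$. Then $y\in E_l$ for infinitely many $l$. The corresponding events $\Omega_y^{(l)}$ are independent and have probability at least $1/2$. So almost surely one of them occurs.

For each such $l$, condition on all the other obstacles and take $\Psi=\Phi-c_lf^{(l)}$. By the definition of an obstacle, the method is almost surely not superlinear on $\Omega_y^{(l)}$. □

The main result follows.

**Theorem 9.** *Let $\mu$ be a Borel probability measure on a separable real Banach space $X\ne\{0\}$, and let $0<q<1$. The following statements are equivalent.*

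(i) *There is a local method that, for every $q$-Lipschitz $G:X\to X$ and $\mu$-almost every $y$, is superlinear for the equation $x+G(x)=y$ (almost surely, if the method is randomized).*

(ii) *The dimension $d$ of $X$ is finite, and $\mu(E)=0$ for every Borel set $E$ with $\dim_HE<d$.*

*Under* (ii), *method* (5) *has the property in* (i).

*Proof.* Every set lies in a Borel set of the same Hausdorff dimension. So under (ii) all thin sets are $\mu$-null, and Theorem 2 gives (i).

Suppose that (ii) fails. Then some thin Borel set $E$ has $\mu(E)>0$. In infinite dimension this follows from the tightness of $\mu$, and one can even take $\mu(E)=1$. Given a local method, Theorem 8 and Fubini's theorem produce one operator $G$ for which the method almost surely fails to be superlinear at $\mu$-almost every $y\in E$. So (i) fails. □

The two theorems also have a consequence that does not mention iterations.

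**Corollary 10.** *Let $\mu$ be a Borel probability measure on $\mathbb R^d$. Every Lipschitz map $\mathbb R^d\to\mathbb R^d$ is regular, in the sense of* (7), *at $\mu$-almost every point if and only if $\mu$ vanishes on all Borel sets of Hausdorff dimension less than $d$.*

*Proof.* Sufficiency is Lemma 1. For necessity, let $G$ be $\frac13$-Lipschitz, and put $H=I+G$ and $\Phi=H^{-1}$. Then $\operatorname{Lip}(\Phi-I)\le1/2$.

Suppose that $J$ attains $\beta_\Phi(y,r)\le1/4$. Then $\|J^{-1}\|\le4$. Using $J^{-1}$ to approximate $H$, we obtain

$$\beta_H(\Phi(y),r/2)\le8\beta_\Phi(y,r).$$

This inequality is trivial when $\beta_\Phi(y,r)>1/4$. So $H$ is regular at $\Phi(y)$ whenever $\Phi$ is regular at $y$, and by assumption this holds for $\mu$-almost every $y$. By Theorem 2, statement (i) of Theorem 9 holds with $q=1/3$. Hence (ii) holds. □

The following example shows how fine the dividing line is.

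**Example 11.** Let $X=\mathbb R$. Let $\mu$ be the law of a number in $[0,1]$ whose binary digits are independent, the $n$-th digit being $1$ with probability $\frac12+\delta_n$.

First take $\delta_n=1/(4\sqrt n)$. By Kakutani's theorem [11], $\mu$ is singular. By Zahorski's theorem [21], some Lipschitz function $f$ is nondifferentiable $\mu$-almost everywhere. For small $c>0$, the operator $H=(I+cf)^{-1}$ therefore has no derivative at the solution, for $\mu$-almost every $y$. However, a dyadic interval of length $2^{-N}$ has mass at most $2^{-N}e^{\sqrt N}$. So (ii) holds, and method (5) is superlinear $\mu$-almost everywhere, even for this operator.

Now take $\delta_n=0.001$ for all $n$. The support of $\mu$ is again $[0,1]$, but $\mu$ is carried by a set of dimension less than one [9]. For every local method and every $q\in(0,1)$, there is then a $q$-Lipschitz $G$ for which the method fails to be superlinear at $\mu$-almost every $y$. □

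**Remark 12.** The operator in Theorem 8 has to be random, since a method could have any one fixed operator built in. By Fubini's theorem, for a given $\mu$ one realization serves for any countable family of methods. The theorem bounds an upper limit, and the resulting convergence factor may be very small. It concerns the class of all $q$-Lipschitz operators, so it does not conflict with superlinear results for smaller classes such as those in [15]–[17]. □

**Remark 13.** For Lebesgue measure, statement (i) of Theorem 9 already follows from Rademacher's theorem. It is known that all Lipschitz maps are differentiable $\mu$-almost everywhere exactly when $\mu$ is absolutely continuous. This is due to Zahorski [21] on the line, to Alberti, Csörnyei and Preiss [1] in the plane, and to De Philippis and Rindler [7], building on Alberti and Marchese [2], in general. Corollary 10 is the counterpart for affine approximation at a set of scales of density one, and its proof does not use those theorems. By Theorem 9, it is this weaker property that decides whether superlinear convergence is possible.

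Probabilistic models for solving equations have been studied before, with specific measures on smooth scalar functions in [13] and with smoothed fixed point problems in [4]. To our knowledge, the data distributions that permit superlinear convergence had not been characterized. □

## REFERENCES

[1] Alberti, G., Csörnyei, M. and Preiss, D., *Differentiability of Lipschitz functions, structure of null sets, and other problems*, Proc. Int. Congress of Mathematicians (Hyderabad), vol. III, pp. 1379–1394, 2010.

[2] Alberti, G. and Marchese, A., *On the differentiability of Lipschitz functions with respect to measures in the Euclidean space*, Geom. Funct. Anal., **26**, pp. 1–66, 2016.

[3] Argyros, I. K., *Weaker conditions for the convergence of Newton-like methods*, Rev. Anal. Numér. Théor. Approx., **36**, no. 1, pp. 39–49, 2007.

[4] Attias, I., Dagan, Y., Daskalakis, C., Yao, R. and Zampetakis, M., *Smoothed analysis of Nash equilibrium and fixed point computation, and efficiency of the homotopy method*, arXiv:2501.10884, 2025.

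[5] Brenier, Y., *Polar factorization and monotone rearrangement of vector-valued functions*, Comm. Pure Appl. Math., **44**, pp. 375–417, 1991.

[6] Chen, X. and Yamamoto, T., *Convergence domains of certain iterative methods for solving nonlinear equations*, Numer. Funct. Anal. Optim., **10**, pp. 37–48, 1989.

[7] De Philippis, G. and Rindler, F., *On the structure of $\mathcal A$-free measures and applications*, Ann. of Math., **184**, pp. 1017–1039, 2016.

[8] Dorronsoro, J. R., *A characterization of potential spaces*, Proc. Amer. Math. Soc., **95**, pp. 21–31, 1985.

[9] Eggleston, H. G., *The fractional dimension of a set defined by decimal properties*, Quart. J. Math., **20**, pp. 31–36, 1949.

[10] Jang, U. and Ryu, E. K., *Higher-order derivatives do not accelerate the computation of fixed points*, arXiv:2607.05947, 2026.

[11] Kakutani, S., *On equivalence of infinite product measures*, Ann. of Math., **49**, pp. 214–224, 1948.

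[12] Nemirovsky, A. S. and Yudin, D. B., *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York, 1983.

[13] Novak, E., Ritter, K. and Woźniakowski, H., *Average-case optimality of a hybrid secant-bisection method*, Math. Comp., **64**, pp. 1517–1539, 1995.

[14] Orponen, T., *An integralgeometric approach to Dorronsoro estimates*, arXiv:1811.01702, 2018.

[15] Potra, F. A., Qi, L. and Sun, D., *Secant methods for semismooth equations*, Numer. Math., **80**, pp. 305–324, 1998.

[16] Qi, L. and Sun, J., *A nonsmooth version of Newton's method*, Math. Programming, **58**, pp. 353–367, 1993.

[17] Roubal, T., *On semilocal convergence of a semismooth\* Newton method*, arXiv:2611.32177, 2026.

[18] Sikorski, K. and Woźniakowski, H., *Complexity of fixed points, I*, J. Complexity, **3**, pp. 388–405, 1987.

[19] Villani, C., *Topics in Optimal Transportation*, Amer. Math. Soc., Providence, 2003.

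[20] Zabrejko, P. P. and Nguen, D. F., *The majorant method in the theory of Newton–Kantorovich approximations and the Pták error estimates*, Numer. Funct. Anal. Optim., **9**, pp. 671–684, 1987.

[21] Zahorski, Z., *Sur l'ensemble des points de non-dérivabilité d'une fonction continue*, Bull. Soc. Math. France, **74**, pp. 147–178, 1946.
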